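\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[Controllability of the Kawahara equation: a short proof]{A short proof of the local exact controllability of the Kawahara equation in a weighted space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Kawahara equation on an interval $(0,L)$, with a distributed control acting near the right endpoint. Capistrano-Filho and Gomes showed that any two small states of $L^2_{\frac{1}{L-x}dx}$ can be joined in any prescribed time. We give a short proof of their theorem, including the regularity of the control. Up to a compact error, the controlled trajectory of the linearized equation is explicit: it is an adjoint solution multiplied by a function vanishing at $x=L$. No observability inequality is used, and the well-posedness and smoothing estimates all come from one energy inequality.
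\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the problem}
The Kawahara equation \cite{Kawahara} is a fifth order model for long waves of small amplitude. On a bounded interval, and with a force $f$, it leads to the system
\begin{equation}\label{NL}
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}+uu_x=f & \text{in }(0,T)\times(0,L),\\
u(t,0)=u_x(t,0)=0 & \text{in }(0,T),\\
u(t,L)=u_x(t,L)=u_{xx}(t,L)=0 & \text{in }(0,T),\\
u(0,x)=u_0(x) & \text{in }(0,L).
\end{cases}
\end{equation}
The question studied here is the following.

\medskip
\noindent\textit{Can a force acting only near $x=L$ bring the solution of \eqref{NL} from a small state $u_0$ to a prescribed small state $u_1$ at time $T$?}

\subsection{Previous results}
For the Korteweg--de Vries equation, Capistrano-Filho, Pazoto and Rosier \cite{CPR} answered this question positively in the space
\[
L^2_{\frac{1}{L-x}dx}=\Big\{u\ \text{measurable};\ \int_0^L\frac{u(x)^2}{L-x}\,dx<\infty\Big\}.
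\]
They used ideas of Goubet and Shen \cite{GS} on well-posedness in weighted spaces. For the fifth order equation, weighted spaces were studied by Khanal, Wu and Yuan \cite{KWY}, boundary controls by Glass and Guerrero \cite{GG}, and internal null controllability by Chen \cite{Chen}.

For \eqref{NL}, the answer is due to Capistrano-Filho and Gomes \cite{CG}. Their proof, the only one we know, follows the plan of \cite{CPR}. Two semigroups are built in weighted spaces by a generalized Lax--Milgram theorem and Hardy type inequalities with explicit constants. The nonhomogeneous problem is then solved in both spaces for sources in $L^2(0,T;H^{-2})$. An observability inequality is proved by multipliers, the Aubin--Lions lemma and a contradiction argument. The Hilbert Uniqueness Method and a fixed point argument finish the proof.

\subsection{Main result}
We give a new proof of \cite[Theorem 1.1]{CG}, which reads as follows. Supports are taken relative to the open rectangle $(0,T)\times(0,L)$.

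\begin{theorem}\label{main}
Let $T>0$, $0<\nu<L$ and $\omega=(L-\nu,L)$. There is $\delta>0$ with the following property. If $u_0$ and $u_1$ have norm at most $\delta$ in $L^2_{\frac{1}{L-x}dx}$, then there is a control
\[
f\in L^2(0,T;H^{-2}(0,L))\cap L^2_{(T-t)dt}(0,T;L^2(0,L)),\qquad \operatorname{supp}f\subset(0,T)\times\omega,
\]
for which \eqref{NL} has a unique solution $u\in C([0,T];L^2(0,L))\cap L^2(0,T;H^2_0(0,L))$, and this solution satisfies
\[
u\in C([0,T];L^2_{\frac{1}{L-x}dx})\qquad\text{and}\qquad u(T,\cdot)=u_1 .
\]
\end{theorem}

The idea is as follows. The adjoint of the linearized system is the same differential equation, solved backward in time, with the condition on the second derivative moved from $x=L$ to $x=0$. An adjoint solution $v$ can therefore be given any final value, and the only boundary condition of \eqref{NL} that it misses is $v_{xx}(t,L)=0$. Let $b$ be a smooth function equal to $1$ to the left of $\omega$ and to $L-x$ near $L$. Then $bv$ satisfies all five boundary conditions, and it solves the linearized equation outside $\omega$. In other words, \emph{$bv$ is already a controlled trajectory}. Its initial value is not the desired one, but it depends compactly on the final value, so that finitely many additional smooth controls suffice to correct it.

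The same change of unknown, $u=(L-x)w$, reduces the well-posedness in $L^2_{\frac{1}{L-x}dx}$ to the usual Kato identity. Of the steps of \cite{CG} listed above, only this identity and the fixed point argument remain. As in \cite{CG}, we also need a smoothing estimate and Holmgren's theorem. No result from the literature on control or on the Kawahara equation is assumed.

Several ingredients are borrowed. Constructing controls from backward solutions goes back to Russell \cite{Russell}, and combining a cut-off with smoothing to obtain a compact error is the method of Littman and Taylor \cite{LT}. Removing a compact error by a uniqueness property is classical; see for instance \cite{DO}. The multiplier is that of Kato \cite{Kato}, used on an interval by Rosier \cite{Rosier}. The fact that a weight exchanges the boundary conditions of an odd order operator with those of its adjoint underlies the dual Petrov--Galerkin method of Shen \cite{Shen}; see also \cite{GS}. What we add is the use of such a weight in place of the cut-off of \cite{LT}.

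Section \ref{S2} contains the linear estimates. Theorem \ref{main} is proved in Section \ref{S3}, and Section \ref{S4} gathers a few comments.

\section{The linear equation in weighted spaces}\label{S2}

\subsection{The linear system and its adjoint}
All functions are real valued. We write $(u,w)=\int_0^Luw\,dx$, and we denote by $\|\cdot\|$ and $\|\cdot\|_k$ the norms of $L^2=L^2(0,L)$ and $H^k=H^k(0,L)$. Constants $C$ depend only on $L$, $T$ and $\nu$. Set
\[
P=\partial_x+\partial_x^3-\partial_x^5,\qquad m(x)=L-x,\qquad H=L^2_{\frac{1}{L-x}dx},\qquad H'=L^2_{(L-x)dx}.
\]
Then $H\subset L^2\subset H'$, and $\mathcal D=C_c^\infty(0,L)$ is dense in each of these spaces. The space $H'$ is the dual of $H$ for the pairing $(\cdot,\cdot)$, and $w\mapsto mw$ is an isometry from $H'$ onto $H$. Trajectories will belong to the Banach spaces
\[
Y=C([0,T];H')\cap L^2(0,T;H^2_0),\qquad X=\{mw;\ w\in Y\},\quad \|mw\|_X=\|w\|_Y .
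\]
Note that $X$ is continuously embedded in $C([0,T];H)\cap L^2(0,T;H^2_0)$.

For $u,w\in H^5\cap H^2_0$, integration by parts gives Green's formula and Kato's identity:
\begin{align}
(Pu,w)+(u,Pw)&=u_{xx}(0)w_{xx}(0)-u_{xx}(L)w_{xx}(L),\label{green}\\
2(Pw,mw)&=\|w\|^2-3\|w_x\|^2-5\|w_{xx}\|^2+Lw_{xx}(0)^2.\label{kato}
\end{align}
Since $\|w\|^2=2(w_x,mw)\le\|w_x\|^2+L\|w\|_{H'}^2$, it follows that
\begin{equation}\label{kato2}
2(Pw,mw)\le L\|w\|_{H'}^2-5\|w_{xx}\|^2+Lw_{xx}(0)^2 .
\end{equation}

Consider in $L^2$ the operators
\begin{align*}
A&=-P, & D(A)&=\{u\in H^5\cap H^2_0;\ u_{xx}(L)=0\},\\
A^*&=P, & D(A^*)&=\{w\in H^5\cap H^2_0;\ w_{xx}(0)=0\}.
\end{align*}
Each is the adjoint of the other. Indeed, one inclusion is given by \eqref{green}. Conversely, if $w$ is in the domain of the adjoint of $A$, then $Pw\in L^2$, so $w\in H^5$. The boundary term $[(u_{xx}-u_{xxxx})w+u_{xxx}w_x-u_{xx}w_{xx}]_0^L$ must then vanish for all $u\in D(A)$, which gives the five conditions on $w$. The reflection $x\mapsto L-x$ exchanges the two operators.

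Thus both operators are closed, and they are dissipative by \eqref{green}. By the Lumer--Phillips theorem \cite[Chapter 1, Corollaries 4.4 and 10.6]{Pazy}, they generate mutually adjoint contraction semigroups $S(t)$ and $S^*(t)$ on $L^2$. Data in $\mathcal D$ belong to the domains of all powers of $A$ and $A^*$, so their orbits lie in $C^\infty([0,T]\times[0,L])$. We denote the Duhamel integral by
\[
(\Theta g)(t)=\int_0^tS(t-s)g(s)\,ds .
\]

\subsection{Well-posedness on $L^2_{(L-x)dx}$ and $L^2_{(L-x)^{-1}dx}$}
One inequality handles both spaces.

\begin{proposition}\label{wp}
The operators $S^*(t)$ extend continuously to $H'$. For $\psi\in H'$, $\varphi\in H$ and $g\in L^1(0,T;H)$ we have
\[
\|S^*(\cdot)\psi\|_Y\le C\|\psi\|_{H'},\qquad \|S(\cdot)\varphi\|_X\le C\|\varphi\|_H,\qquad \|\Theta g\|_X\le C\|g\|_{L^1(0,T;H)} .
\]
\end{proposition}

\begin{proof}
Let $\psi,\varphi\in\mathcal D$. We claim that $w=S^*(t)\psi$ and $w=m^{-1}S(t)\varphi$ both satisfy
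\begin{equation}\label{energy}
\frac{d}{dt}\|w\|_{H'}^2+5\|w_{xx}\|^2\le L\|w\|_{H'}^2 .
\end{equation}
In the first case $\frac{d}{dt}\|w\|_{H'}^2=2(Pw,mw)$ and $w_{xx}(t,0)=0$, so \eqref{energy} is just \eqref{kato2}.

In the second case $u=mw$ is smooth, with $u=u_x=0$ at $x=0$ and $u=u_x=u_{xx}=0$ at $x=L$. Hence $w$ is smooth on $[0,T]\times[0,L]$, $w(t)\in H^2_0$, and $u_{xx}(t,0)=Lw_{xx}(t,0)$. By \eqref{green},
\[
\frac{d}{dt}\|w\|_{H'}^2=-2(Pu,w)=2(Pw,mw)-2Lw_{xx}(t,0)^2,
\]
and \eqref{kato2} gives \eqref{energy} again.

The first two estimates follow from \eqref{energy} by Gronwall's lemma and density. In particular $S(t)$ is strongly continuous on $H$, so $\Theta g\in C([0,T];H)$. The third estimate follows from the second by Minkowski's integral inequality.
\end{proof}

\subsection{Smoothing effect}
The next estimate will give both the regularity of the control and the compactness of the error. A version of its first half, with $H^3$ in place of $H^4$, appears in the proof of \cite[Theorem 3.1]{CG}.

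\begin{proposition}\label{smooth}
For $\psi\in H'$, the function $w(t)=S^*(t)\psi$ satisfies
\[
\int_0^Tt\,\|w(t)\|_4^2\,dt+\|w(T)\|_2^2\le C\|\psi\|_{H'}^2 .
\]
\end{proposition}

\begin{proof}
By density we may take $\psi\in\mathcal D$. The integrals
\[
I_k=\int_0^Tt^{(k-2)/2}\|w(t)\|_k^2\,dt,\qquad 2\le k\le7,
\]
are then finite, and $I_2\le C\|\psi\|_{H'}^2$ by Proposition \ref{wp}. With $\theta=(k-2)/5$, the interpolation inequality $\|w\|_k\le C\|w\|_2^{1-\theta}\|w\|_7^{\theta}$ and H\"older's inequality give
\begin{equation}\label{holder}
I_k\le CI_2^{1-\theta}I_7^{\theta}.
\end{equation}
Apply \eqref{energy} to $w_t=Pw=S^*(t)P\psi$, multiply by $t^{5/2}$ and integrate by parts in time. Dropping the nonnegative term at $t=T$, we get
\[
5\int_0^Tt^{5/2}\|w_{txx}\|^2dt\le\int_0^T\Big(\frac52t^{3/2}+Lt^{5/2}\Big)\|Pw\|_{H'}^2\,dt\le CI_5 .
\]
Since $\partial_x^7w=\partial_x^3w+\partial_x^5w-w_{txx}$, we have $\|w\|_7\le C(\|w_{txx}\|+\|w\|_5)$. Therefore
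\[
I_7\le CI_5\le CI_2^{2/5}I_7^{3/5}.
\]
Hence $I_7\le CI_2$, and then $I_4\le CI_2$ by \eqref{holder}. Finally $\|w_t\|_2\le C\|w\|_7$, so that
\[
\|w(T)\|_2^2\le C\int_{T/2}^T\big(\|w\|_2^2+\|w_t\|_2^2\big)dt\le CI_7\le CI_2.\qedhere
\]
\end{proof}

\section{Exact controllability of the Kawahara equation}\label{S3}

Put $\ell=L-\nu/2$. Let $F$ be the Banach space of all
\[
f\in L^2(0,T;H^{-2})\cap L^2_{(T-t)dt}(0,T;L^2)
\]
that vanish for $x<\ell$. Its elements are supported in $(0,T)\times\omega$. For each $t<T$, the map $f\mapsto(\Theta f)(t)$ is continuous from $F$ to $L^2$. We write $\Theta f\in X$ when $\Theta f$ coincides on $[0,T)$ with an element of $X$, which then defines $(\Theta f)(T)$. By the continuity just noted,
\[
U=\{f\in F;\ \Theta f\in X\},\qquad\|f\|_U=\|f\|_F+\|\Theta f\|_X,
\]
is a Banach space. It contains $C_c^\infty((0,T)\times(\ell,L))$ by Proposition \ref{wp}. The state that the linearized system reaches from rest is given by the bounded operator
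\[
E:U\to H,\qquad Ef=(\Theta f)(T).
\]

\subsection{Exact controllability: the linearized system}
We use Holmgren's theorem in the following form \cite[Theorem 8.6.8]{Hormander}. \textit{Let $\Omega_1\subset\Omega_2$ be open convex subsets of $\mathbb R^n$, and let $Q$ be a differential operator with constant coefficients. Suppose that every characteristic hyperplane of $Q$ that meets $\Omega_2$ also meets $\Omega_1$. Then a distribution solution of $Qv=0$ in $\Omega_2$ that vanishes in $\Omega_1$ vanishes in $\Omega_2$.}

\begin{theorem}\label{lin}
There is a bounded linear operator $\Gamma:H\to U$ such that $E\Gamma=I$.
\end{theorem}

\begin{proof}
\textbf{Step 1: an explicit control with a compact error.}
Fix $b\in C^\infty([0,L])$ with
\[
b=1\ \text{ on }[0,\ell],\qquad b>0\ \text{ on }[0,L),\qquad b=m\ \text{ near }L .
\]
Since $b/m$ is smooth and positive on $[0,L]$, multiplication by $b$ is an isomorphism from $H'$ onto $H$ and from $Y$ onto $X$. For $\varphi\in\mathcal D$, define
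\[
v(t)=S^*(T-t)(\varphi/b),\qquad z=bv,\qquad G\varphi=P(bv)-bPv .
\]
The function $z$ is smooth and $z(t)\in H^2_0$. Moreover $z_{xx}=b''v+2b'v_x+bv_{xx}$ vanishes at $x=L$, so $z(t)\in D(A)$. Since $v_t+Pv=0$, we have
\[
z_t+Pz=G\varphi,\qquad z(T)=\varphi .
\]
Duhamel's formula gives
\begin{equation}\label{traj}
\Theta G\varphi=z-S(\cdot)z(0),
\end{equation}
and so $\|\Theta G\varphi\|_X\le C\|\varphi\|_H$ by Proposition \ref{wp}.

By Leibniz' rule, $G\varphi=\sum_{j=0}^4c_j(x)\partial_x^jv$, where the $c_j$ are smooth on $[0,L]$ and vanish on $[0,\ell]$. Hence
\[
\|(G\varphi)(t)\|_{H^{-2}}\le C\|v(t)\|_2,\qquad\|(G\varphi)(t)\|\le C\|v(t)\|_4,
\]
and Propositions \ref{wp} and \ref{smooth} give $\|G\varphi\|_F\le C\|\varphi\|_H$. Thus $G$ extends to a bounded operator from $H$ to $U$. Taking $t=T$ in \eqref{traj}, we find
\begin{equation}\label{param}
EG=I-K,\qquad\text{where}\quad K\varphi=S(T)\big(b\,S^*(T)(\varphi/b)\big).
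\end{equation}
By Proposition \ref{smooth}, $S^*(T)$ is bounded from $H'$ to $H^2$, which is compactly embedded in $H'$. So $K$ is compact on $H$.

\medskip
\noindent\textbf{Step 2: smooth controls reach a dense subspace.}
Let $\Omega=(0,T)\times(\ell,L)$ and $R=E(C_c^\infty(\Omega))$. Suppose that $\psi\in H'$ annihilates $R$, and put $v(t)=S^*(T-t)\psi$. For $g\in C_c^\infty(\Omega)$,
\[
\int_0^T(g(t),v(t))\,dt=(Eg,\psi)=0 .
\]
Here the first equality is clear for $\psi\in L^2$, and it extends to $H'$ by Proposition \ref{wp}. So $v$ vanishes in $\Omega$. It also solves $v_t+Pv=0$ in $(0,T)\times(0,L)$ in the sense of distributions. The characteristic lines of $\partial_t+P$ are the lines $t=\text{const}$, so Holmgren's theorem gives $v=0$. As $v\in C([0,T];H')$, we get $\psi=v(T)=0$. Hence $R$ is dense in $H$.

\medskip
\noindent\textbf{Step 3: correction of the error.}
By Steps 1 and 2, the image under $K$ of the unit ball of $H$ is covered by finitely many balls of radius $1/2$ with centers in $R$. Let $M\subset R$ be the span of these centers, and let $\Pi$ be the orthogonal projection of $H$ onto $M$. Then $K-\Pi K$ has norm at most $1/2$. Choose a linear map $J:M\to U$ with $EJ=I$ on $M$. It is bounded because $M$ is finite dimensional. By \eqref{param},
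\[
E(G+J\Pi K)=I-(K-\Pi K).
\]
The right-hand side is invertible on $H$, and we take
\[
\Gamma=(G+J\Pi K)\big(I-(K-\Pi K)\big)^{-1}.\qedhere
\]
\end{proof}

\subsection{Exact controllability: the nonlinear system}
What remains is the standard fixed point argument, as in \cite{Rosier,CPR,CG}. Let $Z=L^2(0,T;H^2_0)$. For $f\in F$, a solution of \eqref{NL} is understood in the usual mild sense: it is a function $u\in C([0,T];L^2)\cap Z$ such that
\begin{equation}\label{mild}
u=S(\cdot)u_0+\Theta f-N(u)\quad\text{on }[0,T),\qquad\text{where }N(u)=\Theta(uu_x).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
For $p,q\in H^2_0$ we have $|p(x)|\le\sqrt{L-x}\,\|p_x\|$, and hence $\|pq_x\|_H\le\|p_x\|\,\|q_x\|$. By Proposition \ref{wp}, $N$ maps $Z$ into $X$, and
\begin{equation}\label{quad}
\|N(u)-N(\tilde u)\|_X\le C\big(\|u\|_Z+\|\tilde u\|_Z\big)\|u-\tilde u\|_Z .
\end{equation}

\noindent(i) \textit{Existence.} Let $\|u_0\|_H\le\delta$ and $\|u_1\|_H\le\delta$. For $u\in X$, set
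\[
f_u=\Gamma\big(u_1-S(T)u_0+N(u)(T)\big)\in U,\qquad \mathcal F(u)=S(\cdot)u_0+\Theta f_u-N(u)\in X .
\]
Since $E\Gamma=I$, we have $\mathcal F(u)(T)=u_1$. By Proposition \ref{wp}, Theorem \ref{lin} and \eqref{quad}, there is $C_0=C_0(L,T,\nu)$ such that
\[
\|\mathcal F(0)\|_X\le C_0\delta,\qquad\|\mathcal F(u)-\mathcal F(\tilde u)\|_X\le C_0\big(\|u\|_X+\|\tilde u\|_X\big)\|u-\tilde u\|_X .
\]
Take $r=1/(4C_0)$ and $\delta=r/(2C_0)$. Then $\mathcal F$ is $\frac12$-Lipschitz on the ball $\{\|u\|_X\le r\}$ and maps this ball into itself. Its fixed point $u$ solves \eqref{mild} with $f=f_u\in F$. It belongs to $X\subset C([0,T];H)\cap Z$ and satisfies $u(T)=u_1$.

\medskip
\noindent(ii) \textit{Uniqueness.} Let $\tilde u$ be another solution with the same $u_0$ and $f$, and let $[0,t_0]$ be the largest interval starting at $0$ on which $u=\tilde u$. Suppose that $t_0<T$, and let $\chi$ be the indicator function of $(t_0,t_0+\tau)\subset(0,T)$. On that interval $u-\tilde u=N(\chi\tilde u)-N(\chi u)$, so \eqref{quad} gives
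\[
\|\chi(u-\tilde u)\|_Z\le C\big(\|\chi u\|_Z+\|\chi\tilde u\|_Z\big)\|\chi(u-\tilde u)\|_Z .
\]
For small $\tau>0$ this forces $\chi(u-\tilde u)=0$, contrary to the choice of $t_0$. Hence $u=\tilde u$ on $[0,T]$.
\end{proof}

\section{Further comments}\label{S4}

\begin{itemize}
\item[i.] The version of the result given in \cite[Theorem 3.3]{CG} has two additional features, and both hold for the pair $(u,f)$ built above. The first is that $u_{xx}/(L-x)\in L^2(0,T;L^2)$. Writing $u=mw$ with $w\in Y$, we have $u_{xx}/m=w_{xx}-2w_x/m$, and the classical Hardy inequality applies.

The second is that $f=(\rho h)_{xx}$ with $h\in L^2(0,T;L^2)$, where $\rho$ is a given cut-off equal to $1$ on $(\ell,L)$. Since $f\in L^2(0,T;H^{-2})$, we can write $f=h_{xx}$ with $h\in L^2(0,T;L^2)$. For almost every $t$, the function $h(t,\cdot)$ is affine on $(0,\ell)$. After subtracting this affine function, $h$ vanishes for $x<\ell$, and then $h=\rho h$.

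\item[ii.] The proof also applies when $u_{xxx}$ is replaced by $\beta u_{xxx}$ in \eqref{NL}, for any $\beta\in\mathbb R$, with constants depending on $\beta$. The term $-3\|w_x\|^2$ in \eqref{kato} becomes $-3\beta\|w_x\|^2$. Ehrling's inequality $\|w\|_1^2\le\varepsilon\|w_{xx}\|^2+C_\varepsilon\|w\|_{H'}^2$ on $H^2_0$ then gives \eqref{energy} with other positive constants, and the remaining steps are the same.

\item[iii.] The regional result \cite[Theorem 1.2]{CG}, in which $\omega$ stays away from $x=L$, is a separate statement and is not reproved here. Its proof in \cite{CG} relies on the null controllability theorem of \cite{Chen} and on a boundary controllability result of \cite{GG}.
\end{itemize}

\end{document}
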